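\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbf E}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\h}{\mathbf h}
\newcommand{\B}{\mathbf B}
\newcommand{\W}{\mathbf W}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Representing Diffusions as Discrete-Event Langevin Dynamics\\
with Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Langevin dynamics of a discrete-event model, the same non-negative event
rates must produce both the drift and the noise. The representation theorem of
Shen, Yang, Gao and Dong says that such dynamics nevertheless express every
diffusion with bounded drift and uniformly non-degenerate covariance. Their
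argument uses eight blocks of events, Taylor expansions and a limit theorem. In
this paper, we prove the theorem with one formula: round a suitable random
vector to the integer lattice, and use the resulting probabilities as event
rates. The representation is exact and needs only measurable coefficients. We
read non-degeneracy as the original argument does, as a bound on the smallest
singular value, and show that the statement is false under the operator-norm
reading. Separately, we obtain mass-action rates when the coefficients are
continuous.
\end{abstract}

\section{Introduction}

Chemical reactions, epidemics and road traffic are commonly modeled by
populations that change through a fixed list of events. The Gaussian
approximation of such a model is its Langevin dynamics \cite{gillespie}. Before
fitting these dynamics to data, one wants to know which diffusions they can
express. The difficulty is that drift and noise cannot be tuned separately.
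Rates are never negative, so an event introduced to supply a drift or a
correlation also adds variance, which no other event can remove.

In this paper, we give a short proof of the answer stated by Shen, Yang, Gao
and Dong \cite[Theorem~1]{shen}: bounded drift and uniformly non-degenerate
covariance suffice. (Their other theorem is Fisher's classical identity for the
gradient of a marginal log-likelihood.) After normalization, the rates form the
law of an integer vector with prescribed first and second moments. A real
vector with prescribed moments is easy to write down, and it can be rounded so
that its mean is unchanged and its covariance grows by exactly $I/4$. It is
therefore enough to subtract $I/4$ beforehand.

One approach to finding the rates is to match the covariance entry by entry,
with events that change one or two coordinates. This is the route of
\cite{shen}, the only earlier argument for the theorem that we know, and of the
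standard Markov chain approximations for diagonally dominant covariances
\cite{kushner}. Section~\ref{sec:examples} shows that it cannot reach every
covariance allowed by the theorem. In comparison, rounding matches all entries
and the drift together, with no cases according to sign.

Another approach is convex geometry. Motzkin and Wasow \cite{motzkin} showed
that the matrices with spectrum in a fixed compact subinterval of $(0,\infty)$
are positive combinations of finitely many fixed rank-one matrices. Krylov
\cite{krylov} explains this by enclosing them in a polytope, and then
constructs regular weights on the polytope. Chen and Li \cite{chen} use a
lattice decomposition of this kind to approximate reflected diffusions.
Cosentino, Oberhauser and Abate \cite{cosentino} match two moments on a lattice
in dimensions one and two, and in higher dimensions under further assumptions.
In comparison, we need no polytope, no selection of weights and no upper bound
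on the covariance, and the computation is the same in every dimension.

The rounding rule itself is known. Its weights are Schoenberg's quadratic
B-spline \cite{schoenberg}. The closest work is the variance-corrected
quantizer of Zhang, Wilson and De~Sa \cite{zhang}, who subtract $1/4$ from the
variance of an isotropic Gaussian step and restore it by this rule. Our
observation is that the same device handles a full covariance matrix, and that
this proves the whole representation theorem. The encoding of a signed state by
two rescaled populations is taken from \cite{shen}.

\section{Discrete Event Representation of Diffusion Processes}

A \textbf{discrete-event model} has a population vector $\z$ and a list of
events $v$. Each event has a rate $h_v(\z)\ge0$ and changes $\z$ by a constant
vector, its column in the \emph{stoichiometric matrix} $S$. The list may be
countable, as it is in the proof in \cite{shen}, which uses one event per term
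of a Taylor series.

The \textbf{Langevin dynamics} of the model \cite[Eq.~3]{shen}, and their form
for infinitesimal $\Delta t$, are
\begin{align}
\z_n&=\z_{n-1}+S\h(\z_{n-1})\Delta t
      +S\diag\sqrt{\h(\z_{n-1})\Delta t}\;\omega_n,\label{eq:discrete}\\
d\z_t&=S\h(\z_t)\,dt+S\diag\sqrt{\h(\z_t)}\;d\W_t.\label{eq:continuous}
\end{align}
The entries of the $\omega_n$ are independent standard normal variables, and
those of $\W$ are independent Brownian motions.

\textbf{Signed populations} $\z=(\p,\q)\in[0,\infty)^{2M}$ represent the state
$\x=(\p-\q)/C\in\mathbb R^M$, which we call their \emph{readout}. Here $C>0$ is
a scale. In \cite{shen}, opposite individuals annihilate instantly and
populations are reflected at zero. We carry out both operations by the
\emph{cancellation}
\[
(\p,\q)\mapsto\big((\p-\q)^+,(\p-\q)^-\big),\qquad y^\pm=\max(\pm y,0),
\]
applied after each step of Eq.~\ref{eq:discrete}, or to the integrated form of
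Eq.~\ref{eq:continuous}. It keeps the populations non-negative and never
changes the readout.

\section{Methodology}

In this section, we state the representation theorem, prove it, and then
consider rates of mass-action form. We write $|\cdot|$ for the Euclidean norm
and $A\succeq A'$ when $A-A'$ is positive semidefinite.

\subsection{Problem Definition}

We are given a diffusion in $\mathbb R^M$ with Borel coefficients,
\begin{equation}\label{eq:sde}
d\x_t=\mu(\x_t)\,dt+\sqrt{\Sigma(\x_t)}\,d\B_t ,
\end{equation}
and constants $C_1\ge0$ and $C_2>0$ such that, for every $\x$,
\begin{equation}\label{eq:hyp}
\max_i\sqrt{|\mu_i(\x)|}\le C_1,\qquad \Sigma(\x)\succeq C_2^2I .
\end{equation}
In \cite{shen} the second condition is printed as
$\min_\x\|\sqrt{\Sigma(\x)}\|_2\ge C_2$, and is used to bound
$w^\top\Sigma w/|w|^2$ from below for all $w\neq0$. Eq.~\ref{eq:hyp} records
that meaning.

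\begin{thm}\label{thm:main}
Assume Eq.~\ref{eq:hyp} and let $C=(MC_1^4+\frac14)/C_2^2$. Then $\x_t$ has a
Langevin representation on signed populations of scale $C$, with an integer
matrix $S$ and Borel rates $\h$, in both of the following senses.
\begin{enumerate}
\item[(a)] For every $\Delta t>0$, the readout of Eq.~\ref{eq:discrete} has
exactly the transition law of the Euler--Maruyama discretization of
Eq.~\ref{eq:sde}.
\item[(b)] On an enlarged probability space, every solution of Eq.~\ref{eq:sde}
is, path by path, the readout of a solution of Eq.~\ref{eq:continuous}.
\end{enumerate}
Only finitely many rates are nonzero at each state. If $\Sigma$ is bounded,
finitely many events suffice altogether.
\end{thm}

\subsection{Constructing Event Rates by Randomized Rounding}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Rounding.} Write a real number as $y=k+\theta$, with $k\in\mathbb Z$ and
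$-\frac12\le\theta<\frac12$. Round it to
\[
k-1,\quad k,\quad k+1\qquad\text{with probabilities}\qquad
\tfrac12\big(\tfrac12-\theta\big)^2,\quad \tfrac34-\theta^2,\quad
\tfrac12\big(\tfrac12+\theta\big)^2 .
\]
The offset from $k$ has mean $\theta$ and second moment $\theta^2+\frac14$. So
the result has mean $y$ and variance $\frac14$, whatever $y$ is.

\emph{Rates.} Fix $\x$. Since $|\mu|^2\le MC_1^4$, the choice of $C$ gives
$K:=C\Sigma-\mu\mu^\top-\frac14I\succeq0$. Let $Y=\mu+\sqrt K\,\epsilon$, where
$\epsilon$ is uniform on $\{-1,1\}^M$. Given $Y$, round its coordinates
independently to obtain $J\in\mathbb Z^M$. Then
\[
\E J=\E Y=\mu,\qquad
\E JJ^\top=\E YY^\top+\tfrac14I=\mu\mu^\top+K+\tfrac14I=C\Sigma .
\]
For each $s\in\mathbb Z^M$, take one event with column $(s^+,s^-)$, so that it
changes $\p-\q$ by $s$. When the readout is $\x$, give it the rate
\[
\boxed{\,h_s=C\,\Pr(J=s).\,}
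\]
This is a Borel function of $\x$, and
\begin{equation}\label{eq:moments}
\sum_s h_s\,s=C\mu,\qquad \sum_s h_s\,ss^\top=C^2\Sigma .
\end{equation}
The vector $J$ takes at most $6^M$ values, and it is bounded uniformly in $\x$
if $\Sigma$ is bounded. This gives the two finiteness claims.

\emph{Dynamics.} By Eq.~\ref{eq:moments}, a step of Eq.~\ref{eq:discrete}
changes the readout by a Gaussian vector with mean $\mu\Delta t$ and covariance
$\Sigma\Delta t$. This is (a).

For (b) we complete the noise in the standard way \cite[Section~3.4]{karatzas}.
Put $\sigma=C\sqrt\Sigma$, and let $U$ have columns $\sqrt{h_s}\,\sigma^{-1}s$,
all evaluated at $\x_t$. Eq.~\ref{eq:moments} says that $UU^\top=I$, so
$U^\top U$ is an orthogonal projection. With new independent Brownian motions
$\B'$, one per event, set $\W_0=0$ and
\[
d\W=U^\top d\B+(I-U^\top U)\,d\B' .
\]
The $W_s$ are continuous local martingales with
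$\langle W_s,W_r\rangle_t=\delta_{sr}t$, so they are independent Brownian
motions by L\'evy's characterization. Since $U\,d\W=d\B$,
\[
\sum_s s\big(h_s\,dt+\sqrt{h_s}\,dW_s\big)=C\mu\,dt+\sigma\,d\B=C\,d\x_t .
\]
The left side is the change in $\p-\q$ prescribed by Eq.~\ref{eq:continuous},
so $(C\x_t^+,C\x_t^-)$ is the required solution. All integrals exist, also with
$s^\pm$ in place of $s$, because
$\sum_sh_s|s|\le\sum_sh_s|s|^2=C^2\tr\Sigma$ is locally integrable in time
along any solution of Eq.~\ref{eq:sde}.
\end{proof}

\subsection{Obtaining Mass-Action Rates}

An event has \emph{mass-action} form if its rate is $c_v\z^{\alpha_v}$ and its
column is $\beta_v-\alpha_v$, for a constant $c_v\ge0$ and non-negative real
vectors $\alpha_v,\beta_v$ \cite[Eqs.~5 and~6]{shen}. The statement of
\cite[Theorem~1]{shen} refers only to Eq.~\ref{eq:discrete}, but its
supplementary proof goes on to claim this form through Taylor expansion. On
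signed populations that further claim is false, even for analytic coefficients
(Section~\ref{sec:examples}). With a different choice of populations it holds
for infinitesimal $\Delta t$, and continuity is enough.

\begin{thm}\label{thm:mass}
Assume Eq.~\ref{eq:hyp} with $\mu$ and $\Sigma$ continuous. For a solution
$\x_t$ of Eq.~\ref{eq:sde}, let $u_t=1/(1+e^{-\x_t})$ coordinatewise. On an
enlarged probability space, the $2M$ positive populations $\z_t=(u_t,1-u_t)$
solve Eq.~\ref{eq:continuous} for a countable list of mass-action events, with
no cancellation or reflection.
\end{thm}

The state is recovered as $\x_t=\log(u_t/(1-u_t))$. Theorem~\ref{thm:main} does
not depend on this complement, which we prove in the supplementary material.

\section{Examples}\label{sec:examples}

In this section, four examples show that the form of Theorem~\ref{thm:main} is
forced. Suppose that the readout is linear and that event $v$ changes it by
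$a_v$. A process determines its drift and quadratic variation, so any
representation satisfies
\begin{equation}\label{eq:necessary}
\mu=\sum_vh_va_v,\qquad \Sigma=\sum_vh_va_va_v^\top
\end{equation}
almost surely at almost every time. The last two examples are smooth
non-degenerate diffusions, which visit every open set with positive
probability. For them, Eq.~\ref{eq:necessary} must hold on a dense set of
states.

\textbf{A lower bound on the operator norm does not suffice.} Let $\mu=(0,1)$
and $\Sigma=\diag(1,0)$, so that $\sqrt\Sigma$ has operator norm $1$. Since
$\Sigma_{22}=0$, no event with positive rate changes the second coordinate.
Then Eq.~\ref{eq:necessary} gives $\mu_2=0$, a contradiction.

\textbf{Events on pairs of coordinates do not suffice.} Let $M=3$, $\mu=0$ and
$\Sigma=I+2\cdot\mathbf 1\mathbf 1^\top$. If every $a_v$ has at most two
nonzero entries, as in the construction of \cite{shen}, then
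$(\mathbf 1^\top a_v)^2\le2|a_v|^2$. Summing with weights $h_v$ gives
$21=\mathbf 1^\top\Sigma\mathbf 1\le2\tr\Sigma=18$, a contradiction.

\textbf{Finitely many columns need not suffice if $\Sigma$ is unbounded.} Let
$M=2$, $\mu=0$ and $\Sigma=I+\x\x^\top$. Given finitely many nonzero $a_v$,
choose a unit vector $w$ orthogonal to none of them. For some $\kappa$ we have
$|a_v|^2\le\kappa(w^\top a_v)^2$ for all $v$. Summing gives
$2+|\x|^2\le\kappa\big(1+(w^\top\x)^2\big)$, which fails near any sufficiently
large $\x$ orthogonal to $w$.

\textbf{Mass action on signed populations does not suffice.} Let $M=1$, $\mu=0$
and $\Sigma=2+\cos x$. For $x>0$ the populations are $(Cx,0)$, so every
mass-action rate is non-decreasing in $x$. Hence $\sum_vh_va_v^2$ is
non-decreasing and cannot equal $2+\cos x$ on a dense subset of $(0,\infty)$.

\section{Conclusions}

In this paper, we derived the representation theorem of \cite{shen} from the
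mean and variance of a three-point distribution. One family of events supplies
the drift, the variances and the correlations, and the result is exact in both
discrete and continuous time. We did not try to minimize the number of events,
which can be exponential in the dimension.

\section*{Broader Impact}

This work is theoretical. Because so many diffusions admit an event
representation, a good fit to population data does not by itself show that the
fitted events are the real mechanism.

\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:mass}}

In this section, we expand the coefficients into monomials in $\z=(u,1-u)$ by
repeatedly subtracting Bernstein polynomials. The idea is adapted from the
Bernoulli factory of Keane and O'Brien \cite{keane}. We use Bernstein's theorem
\cite{lorentz}: if $F$ is continuous on $[0,1]^M$ with values in a
finite-dimensional space, then
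\[
\mathcal B_nF(u)=\sum_{k\in\{0,\dots,n\}^M}F(k/n)
\prod_{i=1}^M\binom n{k_i}u_i^{k_i}(1-u_i)^{n-k_i}
\]
converges uniformly to $F$.

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Let $D=\diag(u_i(1-u_i))$ and $m=\prod_iu_i^2(1-u_i)^2$. By It\^o's formula,
$du=b(u)\,dt+D\sqrt\Sigma\,d\B$. The drift $b$ and the covariance
$A=D\Sigma D$ are continuous on $(0,1)^M$, and $A\succeq C_2^2mI$.

For a vector $b_0$ and a symmetric matrix $A_0$, let $\|(b_0,A_0)\|$ be $|b_0|$
plus the trace norm of $A_0$. Let $\mathcal K$ be the open convex cone of pairs
with $A_0$ positive definite.

\emph{The closed cube.} We claim that every continuous
$F:[0,1]^M\to\mathcal K$ has an expansion
\begin{equation}\label{eq:expansion}
F(u)=\sum_k\z^{\gamma_k}f_k,\qquad
\sum_k\z^{\gamma_k}\|f_k\|\le3\|F(u)\|,
\end{equation}
with constants $f_k\in\mathcal K$ and non-negative integer multi-indices
$\gamma_k$. The image of $F$ is a compact subset of $\mathcal K$, and
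$0\notin\mathcal K$. So for large $n$ the remainder
$\tilde F=F-\frac12\mathcal B_nF$ takes values in $\mathcal K$, and pointwise
\[
\|\tilde F\|\le\tfrac23\|F\|,\qquad \tfrac12\mathcal B_n\|F\|\le\|F\| .
\]
Repeat with $\tilde F$ in place of $F$. The remainders tend to zero. The terms
of the subtracted polynomials give Eq.~\ref{eq:expansion}, because
$\sum_{j\ge0}(2/3)^j=3$.

\emph{The open cube.} Now put $F=(b,A)/m$ and $E=(0,C_2^2I)$. Take a continuous
partition of unity $(\chi_j)_{j\ge1}$ on $(0,1)^M$ with compact supports. Each
function
\[
F_j=\chi_j\,(F-E)+2^{-j}E
\]
extends continuously to the closed cube with values in $\mathcal K$. Moreover,
$\sum_jF_j=F$ and $\sum_j\|F_j\|\le\|F-E\|+\|E\|$. Applying
Eq.~\ref{eq:expansion} to each $F_j$ gives $(b,A)=\sum_km\,\z^{\gamma_k}f_k$,
where $\sum_km\,\z^{\gamma_k}\|f_k\|$ is locally bounded on the open cube.

\emph{The events.} For $f_k=(b_0,A_0)$, choose $\delta>0$ so small that
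$\delta|b_0|\le1$ and $A_0-\delta b_0b_0^\top\succeq0$. Write the latter matrix
as $\sum_i\lambda_ie_ie_i^\top$ with orthonormal $e_i$. Take the jump
$s=\delta b_0$ with constant $c=1/\delta$, and the jumps $s=\pm e_i$ with
constants $c=\lambda_i/2$. These $2M+1$ jumps satisfy
\[
|s|\le1,\qquad \sum c\,(s,ss^\top)=f_k,\qquad \sum c\,|s|\le\|f_k\| .
\]
Give each the rate $c\,m\,\z^{\gamma_k}$. Collecting them over $k$, we obtain
jumps $s_v$ and rates $h_v=c_v\z^{\alpha_v}$ such that
\[
\sum_vh_vs_v=b,\qquad \sum_vh_vs_vs_v^\top=A,
\]
and $\sum_vh_v|s_v|$ is locally bounded. Constructing $\W$ as in
Theorem~\ref{thm:main}(b), now with $\sigma=D\sqrt\Sigma$, yields
$du=\sum_vs_v(h_v\,dt+\sqrt{h_v}\,dW_v)$. Thus $\z$ solves
Eq.~\ref{eq:continuous} with columns $(s_v,-s_v)$. Finally, the factor $m$
makes every entry of $\alpha_v$ at least $2$, so
$\beta_v=\alpha_v+(s_v,-s_v)$ is non-negative.
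\end{proof}

\end{document}
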